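# Log-Log Convergence and Exact Identification of Index Sets for Convex Polynomial Complementarity Problems without Error Bound Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study complementarity problems whose mapping is the gradient of a convex polynomial of fixed degree plus a skew-symmetric linear mapping. We count exact arithmetic operations and solutions of strongly monotone linear complementarity problems (LCPs).

For integer data of size $L$ in $n$ variables, we decide solvability and approximate the least-norm solution within $\varepsilon$ using $L^{O(1)}+O(n^2\log\log(1/\varepsilon))$ LCPs. The number of other operations is polynomial in $L$ and $\log\log(1/\varepsilon)$. No error bound, nonsingularity, uniqueness or strict complementarity is assumed. Consequently, polynomially many operations and LCPs determine the index sets of this solution exactly, including its degenerate indices.

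If the number of sign constraints is bounded, no LCP solver is needed. In general, exact identification in degree four is at least as hard as linear programming with coefficients given by straight-line programs.

## 1 Introduction

Let $\Omega=\Re^{n_1}_+\times\Re^{n-n_1}$, and let $\mathcal N_\Omega$ be its normal cone mapping. We are concerned with the complementarity problem

$$0\in F(x)+\mathcal N_\Omega(x),\qquad F(x)=\nabla f(x)+Mx, \tag{1.1}$$

where $f$ is a polynomial of degree at most $d$ that is convex on $\Re^n$, and $M^T=-M$. This class contains all monotone LCPs and the optimality conditions of all linearly constrained convex polynomial programs. A solution $\bar x$ splits the indices $i\le n_1$ into

$$P(\bar x)=\{i\mid \bar x_i>0\},\qquad N(\bar x)=\{i\mid F_i(\bar x)>0\},\qquad C(\bar x)=\{i\mid \bar x_i=F_i(\bar x)=0\}.$$

Yamashita and Fukushima [17] showed that a local error bound can replace nonsingularity in the analysis of the Levenberg-Marquardt method (LMM). Dan [7] extended this to inexact steps. For monotone complementarity problems, he combined the LMM with a proximal point algorithm that estimates the three index sets. The resulting method needs two error bounds, and it cannot tell when its estimate is correct. He asked for milder conditions and for a criterion certifying the identification [7, Section A.4].

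Both difficulties persist in later work. Fast local convergence is obtained under piecewise error bounds in [10], and under Hölderian error bounds with a restricted exponent in [11]. The identification bounds of [8] allow degeneracy, but they depend on an error bound and on a margin at the unknown limit.

For linear programs, identification can be certified by rounding [18], because nonzero components of vertices are at least $2^{-L^{O(1)}}$. For polynomial problems, nonzero components can be doubly exponentially small. Rounding therefore calls for a complexity that is polynomial in both $n$ and $\log\log(1/\varepsilon)$. Renegar's algorithm [12] has the required dependence on $\varepsilon$, but is exponential in $n$. The algorithm of Slot, Steurer and Wiedmer [14] for convex polynomial programs is polynomial in $L$ and $\log(1/\varepsilon)$.

We obtain both properties for (1.1) with fixed $d$. An *operation* is an exact arithmetic operation or comparison. An *LCP* is a problem of the form (1.1), over the same $\Omega$, with an affine strongly monotone mapping. Convexity of $f$ is assumed and is not tested. The results are the following.

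* If the coefficients of $f$ are bounded by $R$ and $\nabla^2f\succeq R^{-1}I$, then $n^{O(1)}+O(n^2\log\log R)$ LCPs give the solution within $1/R$, starting from the origin (Theorem 4.1). Thus the conditioning also enters only through a double logarithm.
* For integer data, with no regularity assumption, $L^{O(1)}$ operations and LCPs decide solvability and give the index sets of the least-norm solution (Theorem 5.1).
* Already for $d=4$, exact identification contains linear programming with coefficients given by straight-line programs (Theorem 5.2).

For this class of mappings, these results answer Dan's two questions, with a different algorithm and with the least-norm solution as its target. The operation counts are not bounds on bit complexity.

The proof has two ingredients. First, the logarithm of the volume of the level sets around the solution is nearly concave in the logarithm of the level. This forces $f$, up to an affine term, to be nearly weighted homogeneous away from $O(n^2)$ exceptional scales. Second, Euler's identity for a weighted homogeneous polynomial is *linear* in the unknown Euler vector field. One LMM step for this identity, followed by one LCP, crosses many scales at once.

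Weighted homogeneous parts of convex functions appear in [13]. The counting of exceptional scales is in the spirit of [6, 16]. Combining Newton's method with algebraic separation bounds to obtain exact answers follows [1, 9].

Section 2 collects facts on convex polynomials. Section 3 analyzes one long step, and Section 4 gives the algorithm and its global complexity. Section 5 treats identification. Section 6 lists remaining questions.

## 2 Preliminaries

We take $n,d\ge2$. Logarithms are to base 2. The integers $c_0,c_1,\dots$ and all constants in $O(\cdot)$ depend only on $d$. Sections 2–4 use the following assumption, which is removed in Section 5.

**Assumption 2.1** *We are given $R=2^{2^\ell}$, where $\ell$ is an integer with $2^\ell\ge n^3$. The coefficients of $f$ have absolute value at most $R$, and $\nabla^2f(x)\succeq R^{-1}I$ for all $x$.*

Then (1.1) has a unique solution $x^*$, and strong monotonicity gives $\|x^*\|\le R\|\nabla f(0)\|\le R^3$. Put

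$$D_x(v)=f(x+v)-f(x)-\nabla f(x)^Tv,\qquad e(x)=D_{x^*}(x-x^*).$$

We have $e(x)\ge\|x-x^*\|^2/(2R)$. Fix $s_0=-c_1\log R$ with $e(0)\le2^{-s_0}$, and let $s_1=4\log R$. For a suitable $c_2$,

$$e(x)\le2^{-s_0}\ \Rightarrow\ \|x\|\le R^{c_2},\qquad e(x)\le2^{-s_1}\ \Rightarrow\ \|x-x^*\|\le1/R. \tag{2.1}$$

### 2.1 Convex polynomials

For a polynomial $p$ of degree at most $d$, let $\|p\|$ be the Euclidean norm of its coefficients. Let $[p]$ be the norm of its coefficients of degree at least two, and write $\partial_vp=\nabla p^Tv$. We use three elementary facts.

**(P1)** Up to factors $n^{O(1)}$, $\|p\|$ equals the maximum of $|p|$ on the Euclidean unit ball, and also its maximum on the $\ell_1$ unit ball. Indeed, each coefficient is determined by the restriction of $p$ to at most $d$ coordinates.

**(P2)** Each of the maps $p\mapsto p(b+Wz)$ and $p\mapsto\nabla p^T(b+Wz)$ increases $\|\cdot\|$ by a factor of at most $(n+\|b\|+\|W\|)^{O(1)}$. The same holds for $[\cdot]$, since both maps preserve affine functions.

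**(P3)** Let $p$ be univariate and convex, with $p(0)=p'(0)=0$. Then $p(1)$, $p(-1)$, $p'(1)-p(1)$ and $\|p\|$ agree up to constant factors (compare [5]). The reason is that the first three are weighted $L^1$ norms of the nonnegative polynomial $p''$. Rescaling gives $\min\{t^2,t^d\}\,p(1)=O(p(t))$ for $t>0$.

Call $g$ *normalized* if it is convex, has degree at most $d$, and satisfies $g(0)=0$ and $\nabla g(0)=0$. Put $\sigma(g)=\min_{\|v\|=1}\|\partial_vg\|$. A normalized $g$ is *$\Gamma$-balanced* if $\|g\|\le\Gamma$ and $\sigma(g)\ge1/\Gamma$.

**Lemma 2.1** *Let $g$ be normalized, $\Gamma\ge\max\{n,\|g\|\}$ and $\|v\|=1$.*

*(i) For $t\ge1$, $g(tv)\le n^{O(1)}\|\partial_vg\|t^d$.*

*(ii) If $t>0$ and $g(tv)\le1$, then $t\|\partial_vg\|\le\Gamma^{O(1)}$.*

*(iii) If $g$ is $\Gamma$-balanced, then $g(z)\ge\Gamma^{-O(1)}\min\{\|z\|^2,\|z\|^d\}$ for all $z$.*

*(iv) If $g$ is $\Gamma$-balanced and $\|u\|,\|Z\|,\|Z^{-1}\|\le\Gamma$, then $g(u+Zz)-g(u)-\nabla g(u)^TZz$ is $\Gamma^{O(1)}$-balanced.*

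**Proof:** Part (i) follows by integrating $\partial_vg$ along the ray.

In (ii), (P3) gives $g(-tv)=O(1)$. For $\|z\|\le1$, convexity yields

$$\pm t\,\partial_vg(z)\le g(\pm tv)-g(z)+\nabla g(z)^Tz\le\Gamma^{O(1)},$$

and we apply (P1).

In (iii), part (ii) gives $g(t_0v)>1$ for some $t_0=\Gamma^{O(1)}$ and every unit vector $v$. The claim follows from (P3).

In (iv), the derivative of the new polynomial along $v$ equals $(\partial_{Zv}g)(u+Zz)$ up to a constant. Modulo constants, this substitution and its inverse have norm $\Gamma^{O(1)}$, and $\partial_{Zv}g$ has no constant term. □

### 2.2 Frames

A matrix $A$ is a *frame at $(x,s)$* if

$$g(z)=2^sD_x(Az) \tag{2.2}$$

is $n^{c_0}$-balanced. The next proof uses the column exchange familiar from barycentric spanners [2].

**Lemma 2.2** *If $c_0$ is large enough, a frame exists at every $(x,s)$. If $\|x\|\le R^{c_2}$ and $s$ is an integer with $|s|=O(\log R)$, one can be computed with $n^{O(1)}\ell^2$ operations.*

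**Proof:** Let $K=\{v\mid D_x(v)\le2^{-s},\ D_x(-v)\le2^{-s}\}$. This is a symmetric convex body. We maintain a nonsingular $A$ whose columns lie in $K$. Then $0\le g\le1$ on the $\ell_1$ unit ball, so $\|g\|\le n^{O(1)}$. Strict convexity gives $\sigma=\sigma(g)>0$.

Let $S$ be the inverse of the Gram matrix of the partial derivatives of $g$. Choose $i$ maximizing $S_{ii}$, and let $v$ be column $i$ of $S$ divided by $S_{ii}$. Then

$$v_i=\|v\|_\infty=1,\qquad \sigma^2\le\|\partial_vg\|^2=1/S_{ii}\le n\sigma^2.$$

If $1/S_{ii}\ge n^{1-2c_0}$, then $A$ is a frame and we stop. Otherwise, let $t$ be the largest power of two with $tAv\in K$, and replace column $i$ by $tAv$. This multiplies $\det A$ by $t$. For large $c_0$, Lemma 2.1(i) gives $t\ge\sigma^{-1/(2d)}\ge2$.

Let $\Delta$ be the gap between $\log|\det A|$ and its maximum over matrices with columns in $K$. By Lemma 2.1(ii) and Hadamard's inequality, before an exchange we have

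$$\Delta\le n\log(n^{O(1)}/\sigma)\le2n\log(1/\sigma).$$

The exchange therefore reduces $\Delta$ by at least $\max\{1,\Delta/(4dn)\}$, and the process terminates.

Under the stated bounds, $K$ lies between balls of radii $R^{-O(1)}$ and $R^{O(1)}$. Starting from $A=R^{-O(1)}I$, we have $\Delta=O(n\log R)$, so there are $O(n\ell)$ exchanges. The exponent of each $t$ has $O(\ell)$ binary digits. They are found one at a time using the numbers $2^{2^j}$. □

For a frame $A$ at $(x,s)$, define the monotone operator

$$T(z)=2^sA^T\big(\nabla f(x)+M(x+Az)+\mathcal N_\Omega(x+Az)\big).$$

The point $z^*=A^{-1}(x^*-x)$ satisfies $-\nabla g(z^*)\in T(z^*)$. If $H$ is positive definite, the inclusion $0\in p+Hz+T(z)$ is an LCP in the variable $x+Az$. By monotonicity, its solution $z^+$ satisfies

$$\big(p+Hz^+-\nabla g(z^*)\big)^T(z^+-z^*)\le0. \tag{2.3}$$

We also put

$$G(z)=2^sD_{x^*}(Az)=g(z^*+z)-g(z^*)-\nabla g(z^*)^Tz,$$

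so that $2^se(x+Az)=G(z-z^*)$. By (P3), $g(z^*)$ and $2^se(x)$ agree up to constant factors. Lemma 2.1(iii) and (iv) now give

$$e(x)\le2^{-s}\ \Longrightarrow\ \|z^*\|\le n^{O(1)}\big(2^se(x)\big)^{1/d}\ \text{ and $G$ is $n^{O(1)}$-balanced.} \tag{2.4}$$

## 3 Local Convergence

The following procedure fits an affine vector field to Euler's identity and then solves an LCP built at the zero of that field.

**Procedure 3.1 (long step)** The input is $(x,s)$, a frame $A$ at $(x,s)$, and $\delta\in(0,1)$.

**Step 1:** Find $b\in\Re^n$ and $W\in\Re^{n\times n}$ minimizing

$$\theta(b,W)=\big[g-\nabla g^T(b+Wz)\big]^2+\delta^2\big(\|b\|^2+\|W\|_F^2\big).$$

**Step 2:** If $W$ is singular, report failure. Otherwise set $u=-W^{-1}b$.

**Step 3:** Let $E$ be the symmetric matrix with $v^TEv=[\partial_vg]^2$, and set $H=\nabla^2g(0)+E$. Find the solution $z^+$ of

$$0\in\nabla g(u)+H(z-u)+T(z),$$

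and return $x^+=x+Az^+$. □

Step 1 is an LMM step with parameter $\delta^2$ and requires one linear system. Step 3 is well defined: since $\|\partial_vg\|^2=\|\nabla^2g(0)v\|^2+v^TEv$, we have

$$v^THv\ge n^{-O(1)}\|v\|^2. \tag{3.1}$$

Given $m_1,\dots,m_n\in\{2,\dots,d\}$, the *weight* of a monomial $y^\alpha$ is $\sum_i\alpha_i/m_i$. We analyze the procedure under the next assumption. Section 4 shows that it holds automatically at most scales.

**Assumption 3.1** *We have $e(x)\le2^{-s}$. There are $\Gamma\ge n$, integers $m_i$ as above, a matrix $Z$, and a polynomial $q$ all of whose monomials have weight one, such that $\hat G(y)=G(Zy)$ satisfies*

$$\|Z\|\le\Gamma,\qquad\|Z^{-1}\|\le\Gamma,\qquad\|\hat G-q\|\le\Gamma\delta.$$

The procedure does not need to know $Z$, $q$ or the $m_i$. In this section, $a\lesssim a'$ means $a\le\Gamma^{O(1)}a'$. Put

$$\bar b=b+Wz^*,\qquad X(z)=\bar b+Wz,\qquad W^*=Z\,\mathrm{diag}(1/m_i)\,Z^{-1}.$$

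**Lemma 3.1** *Under Assumption 3.1, $\|\bar b\|,\|W\|\lesssim1$ and*

$$[G-\nabla G^TX]\lesssim\delta. \tag{3.2}$$

*If $\delta\le\Gamma^{-c}$ for a sufficiently large constant $c$, then $W$ is nonsingular and $\|W^{-1}\|\lesssim1$.*

**Proof:** Euler's identity $q(y)=\sum_i(y_i/m_i)\,\partial q/\partial y_i$ gives

$$\|G-\nabla G^TW^*z\|\lesssim\delta. \tag{3.3}$$

The polynomials $g(z)$ and $G(z-z^*)$ differ by an affine function. Hence (P2) and (2.4) yield

$$\theta(b,W)\le\theta(-W^*z^*,W^*)\lesssim\delta^2.$$

This comparison, which is the one used in [7, 17], proves the first assertions.

Write $G-\nabla G^TX=a+r$, where $a$ is affine, $\|a\|\lesssim1$ and $\|r\|\lesssim\delta$. By Lemma 2.1(iii), there is a radius $1\le\rho\lesssim1$ such that $G-a\ge2$ on the sphere $\|z\|=\rho$. For small $\delta$, it follows that

$$\nabla G(z)^TX(z)\ge1\qquad(\|z\|=\rho). \tag{3.4}$$

Suppose that $X$ has no zero in the ball of radius $\rho$. Brouwer's theorem then gives a fixed point of $-\rho X/\|X\|$. There $X(z)$ is a negative multiple of $z$, which contradicts (3.4) because $\nabla G(z)^Tz\ge0$. So $X(\bar u)=0$ for some $\bar u$ in the ball.

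For any unit vector $v$, the ray $\bar u+tv$ meets the sphere at some $t\le2\rho$. At that point, (3.4) gives $1\le t\,\nabla G^TWv\lesssim\|Wv\|$. □

The field $X$ need not vanish at the origin, which corresponds to the solution. The next lemma shows that its value there is a direction in which $G$ is almost quadratic.

**Lemma 3.2** *Under Assumption 3.1, $[\partial_{\bar b}G]\lesssim\delta^{1/d}$.*

**Proof:** Put $\beta=Z^{-1}\bar b$ and $U=Z^{-1}(W-W^*)Z$, so that $\|\beta\|,\|U\|\lesssim1$. Combining (3.2) and (3.3) gives

$$[\nabla q^T(\beta+Uy)]\lesssim\delta. \tag{3.5}$$

For $2\le j\le d$, let $\beta^{(j)}$ retain the components $\beta_i$ with $m_i=j$. Let $U^{(j)}$ retain the entries $U_{ik}$ with $1/m_i-1/m_k=1/j$. All other entries are set to zero. With $Y_j(y)=\beta^{(j)}+U^{(j)}y$, the part of weight $1-1/j$ of the polynomial in (3.5) is exactly $\nabla q^TY_j$.

For $j=2$ we have $U^{(2)}=0$, and hence $[\partial_{\beta^{(2)}}\hat G]\lesssim\delta$.

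For $j\ge3$, a monomial of weight $1-1/j>1/2$ has degree at least two. Thus (3.5) bounds the full norm of $\nabla q^TY_j$, and $\|\nabla\hat G^TY_j\|\lesssim\delta$. Follow the solution of $\dot y=Y_j(y)$, $y(0)=0$, up to time $\tau=1/(2+2\|U\|_F)$. This path has norm $\lesssim1$, so $\hat G(y(\tau))\lesssim\delta$. On the other hand,

$$\|y(\tau)\|=\Big\|\int_0^\tau\exp(tU^{(j)})\beta^{(j)}\,dt\Big\|\ge\frac\tau3\|\beta^{(j)}\|.$$

Lemma 2.1(iii) gives $\|\beta^{(j)}\|\lesssim\delta^{1/d}$.

Summing over $j$ yields $[\partial_\beta\hat G]\lesssim\delta^{1/d}$. Since $\partial_\beta\hat G(y)=(\partial_{\bar b}G)(Zy)$, the lemma follows from (P2). □

**Theorem 3.1** *There is a constant $c_3$ such that, under Assumptions 2.1 and 3.1 with $\delta\le\Gamma^{-c_3n}$, Procedure 3.1 does not fail and*

$$e(x^+)\le\Gamma^{c_3n}\,\delta^{2/d}\,2^{-s}.$$

**Proof:** By Lemma 3.1, $W$ is nonsingular and $\bar u=u-z^*=-W^{-1}\bar b$ has norm $\lesssim1$. Differentiating $G-\nabla G^TX=a+r$ along a vector $v$ gives

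$$\partial_{Wv}G=\partial_vG-\nabla(\partial_vG)^TX-\partial_va-\partial_vr.$$

Therefore $[\partial_{Wv}G]\lesssim[\partial_vG]+\delta\|v\|$. Starting from Lemma 3.2, induction gives

$$[\partial_{W^k\bar b}G]\le\Gamma^{O(n)}\delta^{1/d}\qquad(0\le k<n).$$

By the Cayley–Hamilton theorem, $W^{-1}$ is a linear combination of $I,W,\dots,W^{n-1}$. Up to sign, the coefficients are elementary symmetric functions of the eigenvalues of $W^{-1}$, so they are at most $(1+\|W^{-1}\|)^n$ in absolute value. Passing from $G$ to $g$ by (P2), we obtain

$$\omega:=[\partial_{\bar u}g]\le\Gamma^{O(n)}\delta^{1/d}.$$

For large $c_3$ we have $\omega\le1$.

The vector

$$\nabla g(u)-\nabla g(z^*)-\nabla^2g(0)\bar u=\int_0^1\big(\nabla(\partial_{\bar u}g)(z^*+t\bar u)-\nabla(\partial_{\bar u}g)(0)\big)\,dt$$

has norm $\lesssim\omega$, because the affine part of $\partial_{\bar u}g$ cancels. Also $\|E\bar u\|\le\|E\|^{1/2}\omega\lesssim\omega$. Hence $w=\nabla g(u)-\nabla g(z^*)-H\bar u$ satisfies $\|w\|\lesssim\omega$.

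Inequality (2.3) now reads

$$(z^+-z^*)^TH(z^+-z^*)\le-w^T(z^+-z^*).$$

By (3.1), $\|z^+-z^*\|\lesssim\omega$. Thus $2^se(x^+)=G(z^+-z^*)\lesssim\omega^2$. □

## 4 Global Convergence

We first need a way to verify progress. Given a frame at $(x,s)$, let $z^+$ solve $0\in z+T(z)$. We say that $(x,s)$ *passes the test* if $\|z^+\|\le n^{-c_4}$.

**Lemma 4.1** *There are constants $c_4,c_5$ such that passing the test implies $e(x)\le2^{-s}$, and $e(x)\le n^{-c_5}2^{-s}$ implies passing the test.*

**Proof:** By convexity and (2.3),

$$g(z^*)-g(z^+)\le\nabla g(z^*)^T(z^*-z^+)\le\|z^+\|\|z^*\|.$$

If $\|z^+\|\le1$, then $g(z^*)\le n^{O(1)}\|z^+\|(1+\|z^*\|)$. The quadratic growth in Lemma 2.1(iii) gives $\|z^*\|\le n^{O(1)}$. Hence $2^se(x)\le n^{O(1)}\|z^+\|$, which determines $c_4$.

Conversely, (2.3) implies $\|z^+\|\le2\|z^*\|+\|\nabla g(z^*)\|$. By (2.4), this is at most $n^{O(1)}(2^se(x))^{1/d}$ when $e(x)\le2^{-s}$. This determines $c_5$. □

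When a long step is not available, we use the standard forward-backward iteration in the frame.

**Lemma 4.2 (short step)** *Given $x$ with $e(x)\le2^{-s}$ and a frame at $(x,s)$, one can find $x'$ with $e(x')\le2^{-s-1}$ using $n^{O(1)}$ operations and LCPs.*

**Proof:** By (2.4), $\|z^*\|\le\rho$ for a known $\rho=n^{O(1)}$. Choose $\lambda=n^{O(1)}$ bounding $\|\nabla^2g\|$ on the ball of radius $2\rho$. Starting from $z^0=0$, let $z^{j+1}$ solve

$$0\in\nabla g(z^j)+\lambda(z-z^j)+T(z).$$

The map $I-\nabla g/\lambda$ is nonexpansive on that ball, and so is the resolvent of $T/\lambda$. Hence $w^j=z^j-z^*$ satisfies $\|w^j\|\le\rho$. Convexity and (2.3) give

$$G(w^{j+1})\le\nabla G(w^j)^Tw^{j+1}+\frac\lambda2\|w^{j+1}-w^j\|^2\le\frac\lambda2\big(\|w^j\|^2-\|w^{j+1}\|^2\big).$$

For $k\ge\lambda\rho^2$, the average $\bar z$ of $z^1,\dots,z^k$ satisfies $G(\bar z-z^*)\le1/2$. Take $x'=x+A\bar z$. □

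The next lemma is the key to the analysis. Put $\kappa=d\cdot d!$.

**Lemma 4.3** *There are a power of two $h_0=O(n^2\log n)$, depending only on $n$ and $d$, and a set $\Sigma\subset[s_0,s_1]$ of $O(n^2)$ points containing $s_0$ and $s_1$, with the following property. Suppose that*

$$s\in[s_0,s_1],\qquad e(x)\le2^{-s},\qquad h\ge h_0,\qquad\operatorname{dist}(s,\Sigma)\ge\kappa h.$$

*Then Procedure 3.1 with $\delta=2^{-dh}$ does not fail, and $(x^+,s+h)$ passes the test.*

**Proof:** Let $K_t=\{v\mid D_{x^*}(v)\le2^{-t}\}$ and $V(t)=-\log\operatorname{vol}K_t$. Suppose that $2^tD_{x^*}(A'y)$ is $n^{O(1)}$-balanced. Then $A'^{-1}K_t$ lies between balls of radii $n^{-O(1)}$ and $n^{O(1)}$, so

$$V(t)=-\log|\det A'|+O(n\log n). \tag{4.1}$$

*Near convexity of $V$.* Take $t_0<t_1$ and frames $A_0,A_1$ at $(x^*,t_0)$ and $(x^*,t_1)$. Using the singular value decomposition, multiply them on the right by orthogonal matrices so that $A_1=A_0\Lambda$ with $\Lambda$ positive diagonal. The two polynomials remain $n^{O(1)}$-balanced.

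For $0\le\tau\le1$, put $A_\tau=A_0\Lambda^\tau$ and $t_\tau=(1-\tau)t_0+\tau t_1$. Each coefficient of $2^{t_\tau}D_{x^*}(A_\tau y)$ is, in absolute value, a weighted geometric mean of its values at $\tau=0$ and $\tau=1$. It is therefore at most $n^{O(1)}$, and

$$K_{t_\tau}\supset\{A_\tau y\mid\|y\|\le n^{-O(1)}\}. \tag{4.2}$$

Together with (4.1), this gives

$$V(t_\tau)\le(1-\tau)V(t_0)+\tau V(t_1)+O(n\log n).$$

Consequently, the convex envelope $\hat V$ of $V$ on $[s_0,s_1]$ satisfies $\hat V\le V\le\hat V+O(n\log n)$.

*Choice of $\Sigma$.* For $t'\ge0$ we have $2^{-t'}K_t\subset K_{t+t'}\subset K_t$. Thus $V$ is nondecreasing and $n$-Lipschitz, and the slopes of $\hat V$ lie in $[0,n]$. Let $\eta=1/(c_6n)$, with $c_6$ chosen below. Let $\Sigma$ consist of $s_0$, $s_1$, and one crossing point for each multiple of $\eta$ that the slope of $\hat V$ crosses. Then $|\Sigma|=O(n^2)$, and the slope varies by at most $\eta$ between consecutive points of $\Sigma$.

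*Choice of $Z$.* Put $B=\kappa h$, and apply the above construction with $t_0=s-B$ and $t_1=s+B$. Since $\operatorname{dist}(s,\Sigma)\ge B$,

$$V(s)\ge\tfrac12\big(V(t_0)+V(t_1)\big)-\eta B-O(n\log n).$$

Let $A$ be the frame at $(x,s)$, and put $Z=A^{-1}A_{1/2}$. By (2.4), (4.1) and (4.2),

$$\|Z\|\le n^{O(1)},\qquad|\det Z|\ge2^{-\eta B}n^{-O(n)}.$$

Hence $n,\|Z\|,\|Z^{-1}\|\le\Gamma_1$, where $\Gamma_1=2^{\eta B}n^{O(n)}$.

*Choice of the weights.* Write $G(Zy)=\sum_\alpha a_\alpha y^\alpha$ and $\Lambda_{ii}=2^{-2Bw_i}$. The coefficients at $\tau=0$ and $\tau=1$ are $a_\alpha2^{\mp B(1-w^T\alpha)}$. Therefore

$$|a_\alpha|\le n^{O(1)}\,2^{-B|1-w^T\alpha|}. \tag{4.3}$$

By Lemma 2.1(iii), $G(Zy)\ge\Gamma_1^{-O(1)}$ at each unit coordinate vector. So for each $i$, some pure power $y_i^{m_i}$ with $2\le m_i\le d$ has a coefficient of size at least $\Gamma_1^{-O(1)}$. Then (4.3) gives $B|1-m_iw_i|=O(\log\Gamma_1)$. Substituting this into (4.3), we obtain

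$$|a_\alpha|\le\Gamma_1^{O(1)}\,2^{-B|1-\sum_i\alpha_i/m_i|}.$$

A weight different from one differs from it by at least $1/d!$, and $2^{-B/d!}=\delta$. Thus Assumption 3.1 holds with $q$ the weight-one part of $G(Zy)$ and

$$\log\Gamma=O(\eta h+n\log n).$$

The constant in this estimate does not depend on $c_6$.

Choose $c_6$ and $h_0$ so that $c_3n\log\Gamma\le h/2$ and $2^{-h/2}\le n^{-c_5}$ for all $h\ge h_0$. Theorem 3.1 applies and gives

$$e(x^+)\le2^{h/2-2h-s}\le n^{-c_5}2^{-(s+h)}.$$

Lemma 4.1 finishes the proof. □

The algorithm does not need to know $\Sigma$.

**Algorithm 4.1**

**Step 0:** Set $x:=0$, $s:=s_0$ and $h:=h_0$.

**Step 1:** If $s\ge s_1$, return $x$.

**Step 2:** Compute a frame at $(x,s)$ and apply Procedure 3.1 with $\delta=2^{-dh}$. If it returns a point $x^+$ with $\|x^+\|\le R^{c_2}$ such that $(x^+,s+h)$ passes the test, set $(x,s,h):=(x^+,s+h,2h)$ and go to Step 1.

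**Step 3:** If $h>h_0$, set $h:=h/2$. Otherwise, replace $x$ by the point given by Lemma 4.2 and set $s:=s+1$. Go to Step 1. □

**Theorem 4.1** *Fix $d$, and suppose that (1.1) satisfies Assumption 2.1. Then Algorithm 4.1 returns $x$ with $\|x-x^*\|\le1/R$. It uses*

$$n^{O(1)}+O(n^2\log\log R)$$

*LCPs and $n^{O(1)}(\log\log R)^3$ operations.*

**Proof:** By Lemmas 4.1 and 4.2, $e(x)\le2^{-s}$ holds throughout. The accuracy of the output follows from (2.1).

Let $\rho(s)=\operatorname{dist}(s,\Sigma)$. By Lemma 4.3 and (2.1), Step 3 is reached only if $\rho(s)<\kappa h$. Short steps occur at distinct integers $s$ with $\rho(s)<\kappa h_0$, so their number is $O(n^2h_0)=n^{O(1)}$.

We claim that $\rho(s)\le2\kappa h$ at every visit to Step 1. This is true initially, and it holds after Step 3 by the preceding paragraph. An accepted long step increases $\rho$ by at most $h$ and doubles $h$, so it also preserves the claim.

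An accepted long step therefore increases $s$ by at least $\max\{1,\rho(s)/(2\kappa)\}$. Consider two consecutive points of $\Sigma$. In the first half of the interval between them, the distance from the left endpoint grows geometrically. In the second half, the distance to the right endpoint shrinks geometrically. Hence $O(\log(s_1-s_0))=O(\ell)$ accepted steps start in each interval, and there are $O(n^2\ell)$ in total. Halvings of $h$ are no more numerous than doublings.

Each execution of Step 2 needs at most two frames and two LCPs. Since $h\le\max\{h_0,2(s-s_0)\}$, all levels used are $O(\log R)$ in absolute value. Lemmas 2.2 and 4.2 give the stated counts. □

**Remark 4.1** The proof uses only that $\Omega$ is closed, convex and contains the origin. Theorem 4.1 thus holds for every such set, with LCPs replaced by strongly monotone affine variational inequalities over $\Omega$.

## 5 Identification of the Index Sets

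We now drop Assumption 2.1. The data of (1.1) are integers, and $L\ge n$ bounds their binary length. If (1.1) is solvable, its solution set is closed and convex, and $x^\circ$ denotes its element of least norm.

We use the following consequence of quantifier elimination.

**Lemma 5.1** *Let a subset of $\Re$ be defined by a first-order formula with $O(n)$ variables and $O(1)$ quantifier blocks. Suppose that its polynomials have degree $O(1)$ and integer coefficients of at most $\tau$ bits. Then every nonzero boundary point $t$ of the set satisfies $\big|\log|t|\big|\le\tau2^{n^{O(1)}}$.*

**Proof:** By [3, Theorem 14.16], the set has a quantifier-free description by integer polynomials whose coefficients have $\tau2^{n^{O(1)}}$ bits. A boundary point is a root of a nonzero polynomial in this description. Apply Cauchy's root bound to that polynomial and to its reversal. □

**Theorem 5.1** *Fix $d$, and consider (1.1) with integer data of size $L$.*

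*(a) Solvability can be decided with $L^{O(1)}$ operations and LCPs.*

*(b) If (1.1) is solvable and $k\ge0$ is an integer, a point within $2^{-2^k}$ of $x^\circ$ can be computed with $L^{O(1)}+O(n^2k)$ LCPs and $(L+k)^{O(1)}$ operations.*

*(c) If (1.1) is solvable and $p$ is an integer polynomial of degree at most $d$ and size $L^{O(1)}$, then the sign of $p(x^\circ)$, possibly zero, can be determined with $L^{O(1)}$ operations and LCPs. In particular, so can $P(x^\circ)$, $N(x^\circ)$ and $C(x^\circ)$.*

**Proof:** For $\gamma>0$, let $x(\gamma)$ solve (1.1) with $f$ replaced by $f+\gamma\|x\|^2/2$. Every cluster point of $x(\gamma)$ as $\gamma\downarrow0$ solves (1.1). If (1.1) is solvable, monotonicity gives $x(\gamma)^T(x(\gamma)-x^\circ)\le0$. In that case $\|x(\gamma)\|\le\|x^\circ\|$ and $x(\gamma)\to x^\circ$. Otherwise $\|x(\gamma)\|\to\infty$.

For $\gamma=1/R$ and $\ell$ at least a fixed polynomial in $L$, the regularized problem satisfies Assumption 2.1. So Theorem 4.1 approximates $x(\gamma)$ within $1/R$.

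(a) The point $x^\circ$ is described by a formula of the kind in Lemma 5.1. Applying that lemma to $\{\|x^\circ\|^2\}$ gives an a priori bound $\|x^\circ\|\le J$, where $\log\log J=L^{O(1)}$. If (1.1) is unsolvable, the set $\{\gamma>0\mid\|x(\gamma)\|\ge4J\}$ contains an interval $(0,\bar\gamma)$. By Lemma 5.1, it contains $1/R$ for an a priori choice $\ell=L^{O(1)}$. Thus (1.1) is solvable exactly when the computed point has norm at most $2J$.

(b) The set $\{\gamma>0\mid\|x(\gamma)-x^\circ\|\le2^{-2^k-1}\}$ also contains an interval $(0,\bar\gamma)$. Its defining formula has coefficients of $O(L+2^k)$ bits. By Lemma 5.1, it contains $1/R$ for $\ell=k+L^{O(1)}$. Now apply Theorem 4.1.

(c) Lemma 5.1, applied to $\{p(x^\circ)\}$, gives $\nu>0$ with $\log\log(1/\nu)=L^{O(1)}$ such that $p(x^\circ)=0$ or $|p(x^\circ)|\ge2\nu$. Since $\|x^\circ\|\le J$, part (b) with $k=L^{O(1)}$ gives $x$ with $|p(x)-p(x^\circ)|<\nu$. Then $p(x^\circ)=0$ exactly when $|p(x)|<\nu$. Otherwise the two values have the same sign. □

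In particular, the proof supplies a certified stopping rule. With $k$ and $\nu$ fixed in advance from $L$ and $d$, the output $x$ satisfies

$$P(x^\circ)=\{i\le n_1\mid x_i>\nu\},\qquad N(x^\circ)=\{i\le n_1\mid F_i(x)>\nu\}.$$

We turn to a lower bound. A *straight-line program* builds integers from $1$ by additions, subtractions and multiplications. The problem PosSLP asks whether its output is positive [1]. Such programs were encoded in semidefinite programs in [15]. Here we encode them in a single convex quartic.

**Theorem 5.2** *Let a straight-line program compute the entries of an integer matrix $A$ and an integer vector $b$. In polynomial time, one can construct an instance of (1.1) with $d=4$ and $M=0$, having a unique solution $\bar x$, and an index $i$ with the following property. If $A\xi=b,\ \xi\ge0$ is feasible, then $i\in N(\bar x)$. Otherwise $i\in P(\bar x)$. The number $n_1$ is one more than the number of columns of $A$.*

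**Proof:** In this proof, "polynomial" means polynomial in the input length.

*A stable feasibility test.* By Cramer's rule, there is $J=2^{2^a}\ge4$, with $a$ polynomial, having three properties. First, $\|A\|,\|b\|\le J$. Second, a feasible system has a solution of norm at most $J$. Third, an infeasible system satisfies $\|A\xi-b\|\ge1/J$ for all $\xi\ge0$.

For $y=(\xi,t,\zeta)$, define a matrix $B$ by

$$By=\big(J^8(A\xi+(t-\zeta)b),\ J^6(t+\zeta)\big).$$

Let $\|B'-B\|\le J^{-20}$. Fix $\zeta=1$, and minimize $\phi'=\|y\|^4+\|B'y\|^2$ over $\xi\ge0$, $t\ge0$. Comparison with $(\xi,t)=(0,1)$ shows that the minimum is at most $5+4J^{12}$, so a minimizer has $\|y\|\le J^4$. On this ball, replacing $B'$ by $B$ changes values and gradients by at most one.

If the system is infeasible, points of the ball with $t=0$ have $\phi'\ge J^{14}-1$. So $t>0$ at the minimizer.

If the system is feasible, comparison with a solution gives $\|A\xi+(t-1)b\|\le2J^{-6}$ at the minimizer. Hence

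$$\partial\phi'/\partial t\ge2J^{12}-4J^{11}-1>0$$

there, and $t=0$.

*The quartic.* The entries of $B$ have a straight-line program of polynomial length. Arrange it in layers

$$v^0=1,\qquad v^{j+1}=Q_j(v^j)\qquad(0\le j<m),$$

where each $Q_j$ is a vector of quadratic forms with bounded integer coefficients. To do so, keep the first coordinate of every layer equal to one by squaring it, and multiply sums, differences and copied values by that coordinate. Let the last layer consist of $1$ and the entries of $B$. Let the first $k$ maps merely square a scalar, where $k$ is chosen below. The later layers do not depend on $k$.

Introduce free variables $z=(z^0,\dots,z^m)$. Let $B(z)$ be the matrix stored in $z^m$, and put $y=(\xi,t,z^m_1)$. Define

$$f=\|z\|^2+\|z\|^4-\epsilon z^0-\epsilon\sum_{j<m}(z^{j+1})^TQ_j(z^j)+\|y\|^4+\|B(z)y\|^2.$$

Take $\epsilon$ to be the reciprocal of a sufficiently large polynomial. Then the cubic term is at most $\|z\|^3$ in absolute value, its Hessian has norm at most $\|z\|$, and $\epsilon\|Q_j'(v)\|\le\|v\|$.

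In a direction $(\dot z,\dot y)$, the second derivative of $\|B(z)y\|^2$ is at least $-2\|z\|^2\|\dot z\|^2-2\|y\|^2\|\dot y\|^2$. So the second derivative of $f$ is at least $\|\dot z\|^2+2\|y\|^2\|\dot y\|^2$. Thus $f$ is strictly convex. It is also coercive, and has a unique minimizer over $\xi\ge0$, $t\ge0$. Clearing denominators gives integer data.

*The minimizer.* Comparison with the origin gives $\|z\|\le2\epsilon$. Comparison with $(\xi,t)=0$ for the same $z$ gives $\|y\|^4\le2\|z^m\|^4$. With $\lambda=2+4\|z\|^2$, stationarity in $z$ reads

$$\lambda z^0=\epsilon+r^0,\qquad\lambda z^j=\epsilon Q_{j-1}(z^{j-1})+r^j\quad(j\ge1),$$

where $\|r^j\|\le\|z^j\|\|z^{j+1}\|$ for $j<m$, and $\|r^m\|=O(\|z^m\|^3)$.

In particular, $\|r^j\|\le\|z^j\|$. Hence the scalars $z^0,\dots,z^k$ are positive, and $\|z^j\|\le\|z^{j-1}\|^2$. It follows that $\|z^j\|\le2^{-2^j}$ and $\|r^j\|=O(\|z^j\|^3)$.

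Put $\alpha_k=z^k$, $\alpha_{j+1}=\epsilon\alpha_j^2/\lambda$ and $\hat z^j=z^j/\alpha_j$. Then $\hat z^k=v^k$, and

$$\|\hat z^{j+1}-Q_j(\hat z^j)\|=O\big(2^{-2^k}\|\hat z^{j+1}\|\big)\qquad(j\ge k).$$

Induction over these $m-k$ layers gives $\|\hat z^m-v^m\|\le2^{2^{a'}-2^k}$, with $a'$ polynomial and independent of $k$. For a large enough polynomial $k$, we get $\zeta=z^m_1>0$ and $\|B(z)/\zeta-B\|\le J^{-20}$.

For this $z$, the terms of $f$ involving $(\xi,t)$ equal $\zeta^4\phi'(\xi/\zeta,t/\zeta)$ with $B'=B(z)/\zeta$. The index of $t$ therefore has the required property. □

**Corollary 5.1** *Fix $d\ge4$ and $\bar n\ge2$. For instances of (1.1) with integer data and $n_1\le\bar n$, finding the index sets of $x^\circ$ is equivalent to PosSLP under polynomial-time Turing reductions. Moreover, nonnegativity on $\Re^n$ of a convex integer polynomial of fixed degree is decidable in polynomial time with a PosSLP oracle.*

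**Proof:** An LCP can be solved by examining $2^{n_1}$ linear systems. Polynomially many operations on rational input can be simulated in polynomial time with a PosSLP oracle [1]. So Theorem 5.1 gives the upper bound. The lower bound is Theorem 5.2 with $A=(1)$.

A convex polynomial that is bounded below attains its minimum [4]. The last assertion thus follows from Theorem 5.1(a) and (c) with $n_1=0$, $M=0$ and $p=f$. □

## 6 Concluding Remarks

For problem (1.1) in fixed degree, convexity and polynomial structure can replace the error bounds used in [7]. They give a global log-log iteration bound and a certified identification of the index sets. The results concern exact arithmetic, and we have not optimized the exponents or tested the method numerically. Two questions remain.

(i) Can the results be extended to all monotone polynomial mappings? Our proof needs the skew-symmetric part of the Jacobian to be constant.

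(ii) Can the LCPs in Theorem 5.1 be replaced by polynomially many operations when $n_1$ is unbounded? By Theorem 5.2, this would decide linear feasibility with coefficients given by straight-line programs in polynomial time with a PosSLP oracle. We know of no such algorithm.
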